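\documentclass[11pt,a4paper]{article}
\usepackage{geometry}
\usepackage{amssymb,amsfonts,amsmath,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\dom}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\WG}{\mathcal{W}_{\mathrm{G}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\tr}{tr}

\title{On Sampled Karhunen-Lo\`eve Expansions in the Maximum Norm: Exact Orders for Mat\'ern-Type Fields and the Suboptimality of Gaussian Couplings}
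\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An expansion of a random field is computed from data in order to simulate the field, and the simulated paths often have to be accurate uniformly in space. We measure this by the Wasserstein distance with maximum norm cost. We consider centered Gaussian fields on $[0,1]^d$ whose pointwise root mean square interpolation error is $\mathcal{O}(h^s)$ and whose eigenvalues are at least of order $\ell^{-1-2s/d}$, such as Brownian motion and the Mat\'ern fields. For an explicit randomized expansion with $L$ terms, built from $M$ samples on a dyadic mesh of width $h$, the expected distance has the exact order $L^{-s/d}+h^s\sqrt{\log(2/h)}+\rho(M)$. Here $\rho(M)$ equals $M^{-s/d}$, $\sqrt{\log M/M}$ or $M^{-1/2}$ according as $s<d/2$, $s=d/2$ or $s>d/2$. No spectral gap and no off-diagonal decay is assumed. Jointly Gaussian couplings cannot give these orders. They lose exactly $\sqrt{\log L}$ for the best $L$-term expansion and, if $s\le d/2$, exactly $\sqrt{\log M}$ in the sampling error. For Brownian motion, a suitable Gaussian sum of $L$ terms is within $\mathcal{O}(L^{-1/2})$ of the process, whereas the first $L$ exact Karhunen-Lo\`eve terms are at distance at least of order $\sqrt{\log L/L}$.
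\end{abstract}

\begin{center}
MSC codes: 41A25, 41A46, 49Q22, 60G15, 65C20
\end{center}

\section{Introduction}\label{sec:intro}
Gaussian random fields serve as input data in many models of uncertainty quantification. If the covariance of the field is unknown, it is estimated from measured realizations, and the Karhunen-Lo\`eve (KL) expansion of the estimate is used to generate new ones. Griebel, Li and Rieger \cite{GLR} analyze the first half of this procedure. Under conditions on spectral gaps and off-diagonal decay, they bound the $L^2$ error of the estimated kernel in terms of the number $L$ of terms, the mesh size $h$ and the number $M$ of samples.

We ask about the second half: \emph{how well can the simulated field be matched with the true one uniformly in space, and is the usual linear matching the best one?} Let $\dom=[0,1]^d$ and let $\|\cdot\|$ be the norm of $C(\dom)$. For random fields $X$ and $Y$ put
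\[
\W(X,Y):=\inf\E\|X'-Y'\|,
\]
where the infimum runs over all couplings $(X',Y')$ of their laws. For Gaussian fields, $\WG(X,Y)$ is the infimum over jointly Gaussian couplings. These include every matching that feeds the same normal variables into two series expansions. By Kantorovich duality, $\W$ is the largest error in the mean of a $1$-Lipschitz functional on $C(\dom)$. One such functional is the logarithm of the Dirichlet energy of a diffusion problem with coefficient $e^{\kappa}$.

Let $\kappa$ be a centered Gaussian field on $\dom$ with continuous paths and KL expansion
\[
\kappa=\sum_{\ell\ge1}\sqrt{\lambda_\ell}\,\phi_\ell\,\psi_\ell,\qquad \lambda_1\ge\lambda_2\ge\dots\ge 0 .
\]
Fix a degree $r\ge1$. Let $I_j$ be the continuous tensor product Lagrange interpolation of degree $r$ on the cubes of side $h=2^{-j}$. Its nodes form the uniform grid $\G_j$ with $N_j=(r2^j+1)^d$ points. We set $I_{-1}=0$. All upper bounds use only the following regularity.

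\begin{assumption}\label{A1}
There are $s>0$ and $C_\kappa$ such that $\|\kappa(x)-I_j\kappa(x)\|_{L^2(\Omega)}\le C_\kappa2^{-js}$ for all $x\in\dom$ and $j\ge-1$.
\end{assumption}

For the lower bounds we require that $s$ is the true smoothness.

\begin{assumption}\label{A2}
There is $c_\kappa>0$ such that $\lambda_\ell\ge c_\kappa\ell^{-1-2s/d}$ for all $\ell\ge1$.
\end{assumption}

Brownian motion satisfies both assumptions with $d=1$ and $s=\frac12$. The Mat\'ern field with spectral density $(1+|\omega|^2)^{-s-d/2}$ satisfies both if $r+1>s$. Indeed, the first follows by integrating the bound $|(\mathrm{id}-I_j)e^{\mathrm{i}\omega\cdot x}|^2\le C\min\{1,2^{-j}|\omega|\}^{2r+2}$, and the second follows from \cite{Widom}.

Given independent copies $\kappa_1,\dots,\kappa_M$ of $\kappa$, put $k(x):=M^{-1/2}(\kappa_1(x),\dots,\kappa_M(x))^T$. The \emph{sampled field} is
\[
\kappa^{(M)}(x):=\ip{k(x)}{\gamma},\qquad \gamma\sim\mathcal N(0,\mathrm{I}_M).
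\]
Its covariance is the sample covariance, so it has the law of the full KL expansion computed from the data.

To reduce the number of terms to $L<M$, we resample the fine scales instead of discarding them. Let $J$ be the largest level with $N_J\le L/2$, and let $P$ be the orthogonal projection of $\R^M$ onto $\spn\{k(z):z\in\G_J\}$. Draw once a standard Gaussian matrix $\Gamma\in\R^{M\times m}$ with $m=\lceil L/2\rceil$, and define
\begin{equation}\label{eq:estimator}
\kappa^{(L;M)}(x):=\ip{k(x)}{P\gamma+m^{-1/2}(\mathrm{I}-P)\Gamma\gamma'},\qquad \kappa^{(L;h;M)}:=I_j\kappa^{(L;M)},\quad h=2^{-j},
\end{equation}
where $\gamma'\sim\mathcal N(0,\mathrm{I}_m)$ is independent of $\gamma$. For $L\ge M$ we put $\kappa^{(L;M)}:=\kappa^{(M)}$. The laws of these fields are always taken with the samples and $\Gamma$ held fixed, and $\E\,\W$ averages over the samples and $\Gamma$. Thus $\kappa^{(L;h;M)}$ is a Gaussian sum of at most $L$ terms. Its law depends on the samples only through their values on $\G_j$; if $j\le J$, it is the law of $I_j\kappa^{(M)}$.

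Our main result is Theorem~\ref{thm:main}. Under Assumptions~\ref{A1} and~\ref{A2}, and for $L,M\ge2N_0$, it gives the two-sided estimate
\begin{equation}\label{eq:rho}
\E\,\W(\kappa,\kappa^{(L;h;M)})\asymp L^{-s/d}+h^s\sqrt{\log(2/h)}+\rho(M),\quad
\rho(M):=\begin{cases}M^{-s/d},&s<d/2,\\ \sqrt{\log M/M},&s=d/2,\\ M^{-1/2},&s>d/2.\end{cases}
\end{equation}
The lower bounds $L^{-s/d}$ and $\rho(M)$ come from $L^2(\dom)$, so the maximum norm costs nothing in these two terms. Theorem~\ref{thm:gauss} shows, under the same assumptions, that this is a nonlinear effect. For Gaussian couplings the best $L$-term error has order $L^{-s/d}\sqrt{\log L}$, and the sampling error has order $\rho(M)\sqrt{\log M}$ if $s\le d/2$. For Brownian motion, for example,
\[
\E\,\W(\kappa,\kappa^{(M)})\asymp\sqrt{\frac{\log M}{M}},\qquad \E\,\WG(\kappa,\kappa^{(M)})\asymp\frac{\log M}{\sqrt M}.
\]

The error of the kernel does not detect these regimes, since it is $\mathcal{O}(M^{-1/2})$ even in $C(\dom\times\dom)$, see \cite{KoltchinskiiLounici}. For quadratic cost in a Hilbert space, Gaussian couplings are optimal \cite{Gelbrich}; see \cite{Minh} for sampling bounds in that setting. In statistics, $\kappa^{(M)}$ is known as the Gaussian multiplier process, and the law of its supremum is treated in \cite{CCK,Giessing}. In \cite{CMU}, a mismatch of covariances in the maximum norm is handled through matrix square roots, which is a Gaussian coupling.

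The order $L^{-s/d}\sqrt{\log L}$ of optimal series expansions is known for integrated and fractional Brownian motion \cite{MaiorovWasilkowski,KuehnLinde}. Closest to our $L$-term result is the theorem of Maiorov \cite{Maiorov} that a Brownian path lies, on average, within $\mathcal O(L^{-1/2})$ of a suitable $L$-dimensional space. That theorem does not prescribe the law of the approximant. Ours is Gaussian, so it can be simulated from $L$ independent normal variables.

The proofs draw on ideas from other areas. The removal of a factor $\sqrt{\log}$ parallels Spencer's theorem \cite{Spencer}. Lemma~\ref{lem:hessian} is a nonlinear relative of Littlewood's $4/3$ inequality \cite{Littlewood}, and its proof repeatedly truncates and corrects, in the spirit of \cite{dLKK}. For $s=d/2$ we use a Rosenblatt coupling \cite{Rosenblatt} whose order is chosen adaptively. It slows the error down near a barrier, much as the walk of Lovett and Meka \cite{LovettMeka} freezes tight constraints.

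Section~\ref{sec:cont} treats the true field and the limits of linear truncation. Section~\ref{sec:couplings} bounds the errors due to compression and sampling. Section~\ref{sec:error} combines these bounds. Section~\ref{sec:discussion} discusses the choice of parameters and compares with the exact KL expansion, and Section~\ref{sec:conclusion} concludes.

\subsection{Notation and basic facts}\label{sec:notation}
Constants in $\lesssim$ and $\asymp$ depend only on $d,r,s,C_\kappa,c_\kappa$, unless stated otherwise. We assume $L,M\ge2N_0$ throughout. We write $|\cdot|$ and $\ip{\cdot}{\cdot}$ for the norm and inner product of $\ell^2$ or $\R^n$, and $(\cdot,\cdot)_\dom$ for the inner product of $L^2(\dom)$. For vectors and matrices, $|\cdot|_p$ is the entrywise $\ell^p$ norm. The spectral norm is $\|\cdot\|_{2\to2}$, and $P^\perp=\mathrm I-P$.

Let $\xi$ be a sequence of independent standard normal variables. By Mercer's theorem, $\kappa$ has the law of $\ip{a(\cdot)}{\xi}$, where $a(x):=(\sqrt{\lambda_\ell}\phi_\ell(x))_\ell\in\ell^2$. We put $a_j:=a-I_ja$, so that Assumption~\ref{A1} reads $|a_j(x)|\le C_\kappa2^{-js}$. Under Assumption~\ref{A2} we also put $\psi_\ell(f):=\lambda_\ell^{-1/2}(f,\phi_\ell)_\dom$.

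The grids and the finite element spaces are nested, and $\|I_jf\|\lesssim\max_{\G_j}|f|$. Both $\W$ and $\WG$ obey the triangle inequality, because the conditionally independent gluing of two Gaussian couplings is Gaussian. We freely use Gaussian concentration, the equivalence of moments of Gaussian norms, and the bound $\sqrt{\log(2N)}$ for the maximum of $N$ sub-Gaussian variables \cite{LedouxTalagrand}.

Finally, let $\mathrm I+S$ be the sample covariance of $m$ standard Gaussian vectors in $\R^n$. The Marcinkiewicz--Zygmund inequality gives
\begin{equation}\label{eq:MZ}
\|\ip{u}{Sv}\|_{L^q(\Omega)}\le C_q\,m^{-1/2}|u||v|,\qquad 2\le q<\infty,
\end{equation}
and for $n\le m$ it follows from \cite[Theorem II.13]{DavidsonSzarek} that
\begin{equation}\label{eq:DS}
\prob\{\|S\|_{2\to2}>8\sqrt{n/m}\}\le2e^{-n/2}.
\end{equation}

\section{Karhunen-Lo\`eve expansion: The true field}\label{sec:cont}
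We begin with two consequences of the assumptions.

\begin{lemma}[Interpolation residuals]\label{lem:residual}
Let Assumption~\ref{A1} hold and let $j\ge-1$. For every bounded operator $T$ on $\ell^2$,
\begin{equation}\label{eq:chain}
\E\|\ip{Ta_j(\cdot)}{\xi}\|\lesssim\|T\|_{2\to2}\,2^{-js}\sqrt{j+2}.
\end{equation}
If $s\ge\frac12$, then for all $x,y\in\dom$,
\begin{equation}\label{eq:hoelder}
|a_j(x)-a_j(y)|\lesssim2^{-js}(2^j|x-y|_\infty)^{1/4}.
\end{equation}
\end{lemma}
\begin{proof}
We have $a_j=\sum_{l>j}I_la_{l-1}$. The $l$-th term is a finite element function with $N_l$ nodal values of norm $\lesssim2^{-ls}$. It contributes $\lesssim\|T\|_{2\to2}2^{-ls}\sqrt{l+2}$ to \eqref{eq:chain} and $\lesssim2^{-ls}\min\{1,2^l|x-y|_\infty\}\le 2^{-ls}(2^l|x-y|_\infty)^{1/4}$ to \eqref{eq:hoelder}. Now sum over $l$.
\end{proof}

For fixed $\gamma$ and random samples, $\kappa^{(M)}$ has the law of $M^{-1/2}|\gamma|\,\kappa$. Hence \eqref{eq:chain} yields
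\begin{equation}\label{eq:interp}
\WG(\kappa,I_j\kappa)+\E\,\WG(\kappa^{(M)},I_j\kappa^{(M)})\lesssim2^{-js}\sqrt{j+2}.
\end{equation}

\begin{lemma}[Size of the eigenfunctions]\label{lem:spectral}
Under Assumptions~\ref{A1} and~\ref{A2}, $\sum_{\ell\le n}\phi_\ell(x)^2\lesssim n$ for all $x\in\dom$ and $n\ge1$.
\end{lemma}
\begin{proof}
Let $f\in\spn\{\phi_1,\dots,\phi_n\}$ have unit $L^2$ norm. We must show $\|f\|\lesssim\sqrt n$. Write $f=\ip{a(\cdot)}{v}$ with $|v|\le\lambda_n^{-1/2}$, and choose $j$ with $2^{dj}\asymp n$. Then $\|f-I_jf\|\lesssim2^{-js}\lambda_n^{-1/2}\lesssim\sqrt n$. On each cell $K$ of level $j$, the inverse inequality for polynomials gives
\[
\|I_jf\|_{C(K)}\lesssim2^{dj/2}\|I_jf\|_{L^2(K)}\le2^{dj/2}+\|f-I_jf\|\lesssim\sqrt n.\qedhere
\]
\end{proof}

\subsection{Lower bounds for $L$-term approximations}
To bound a Gaussian error from below, we test it against a multiplicative chaos density \cite{Kahane}.

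\begin{lemma}\label{lem:chaos}
Let $V$ and $Z$ be jointly Gaussian, centered, continuous fields, and let $R_Z$ be the covariance kernel of $Z$. Then
\[
\E(V,Z)_\dom\lesssim\E\|V\|\,\Big(\int_{\dom\times\dom}e^{R_Z}\Big)^{1/2}.
\]
\end{lemma}
\begin{proof}
Put $\mu(x)=\exp(Z(x)-R_Z(x,x)/2)$. Gaussian integration by parts gives $\E[V(x)\mu(x)]=\E[V(x)Z(x)]$. Hence $\E(V,Z)_\dom\le\E[\|V\|\int_\dom\mu]$. Since $\E(\int_\dom\mu)^2=\int e^{R_Z}$, the Cauchy--Schwarz inequality and the equivalence of moments finish the proof.
\end{proof}

\begin{proposition}\label{prop:rank}
Let Assumptions~\ref{A1} and~\ref{A2} hold. Let $Y$ take values in a subspace of $C(\dom)$ of dimension at most $n$, where $n\ge1$.
\begin{enumerate}
\item[(a)] We have $\W(\kappa,Y)\gtrsim n^{-s/d}$.
\item[(b)] If $Y$ is centered Gaussian, then $\WG(\kappa,Y)\gtrsim n^{-s/d}\sqrt{\log(2n)}$.
\item[(c)] If $TY=Y$ for a bounded linear operator $T$ on $C(\dom)$ of rank at most $n$, then $\W(\kappa,Y)\gtrsim(1+\|T\|)^{-1}n^{-s/d}\sqrt{\log(2n)}$.
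\end{enumerate}
\end{proposition}
\begin{proof}
(a) The $L^2(\dom)$ distance from $\kappa$ to the subspace has second moment at least $\sum_{\ell>n}\lambda_\ell\gtrsim n^{-2s/d}$. Now use the equivalence of moments.

(b) Let $(X,Y)$ be a Gaussian coupling. Put $\psi=(\psi_\ell(X))_{\ell\le2n}$ and $\phi=(\phi_\ell)_{\ell\le2n}$. The vectors $v\in\R^{2n}$ for which $\ip{v}{\psi}$ is uncorrelated with $Y$ form a space of dimension at least $n$. Let $\Pi$ be the orthogonal projection onto it, and put $Z=\beta n^{-1/2}\ip{\phi(\cdot)}{\Pi\psi}$ with $\beta>0$. Then
\[
\E(X-Y,Z)_\dom=\beta n^{-1/2}\sum_{\ell\le2n}\sqrt{\lambda_\ell}\,\Pi_{\ell\ell}\ge\beta\sqrt{n\lambda_{2n}}\gtrsim\beta n^{-s/d}.
\]
Lemma~\ref{lem:spectral} gives $|R_Z|\le C\beta^2$, and orthonormality gives $\int R_Z^2\le2\beta^4/n$. So $\int e^{R_Z}\le1+\beta^2e^{C\beta^2}\sqrt{2/n}$, which is bounded for $\beta^2=\log(2n)/(4C)$. Apply Lemma~\ref{lem:chaos}.

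(c) In any coupling, $X-TX=(\mathrm{id}-T)(X-Y)$. Apply (b) to the Gaussian pair $(X,TX)$.
\end{proof}

\section{Approximation of the field from samples}\label{sec:couplings}

\subsection{Smoothing of Lipschitz functions}
The aim of this subsection is a dimension-free bound on the Hessians of the test functions in the dual formula for $\W$. The first lemma allows us to integrate by parts at a bounded cost outside a set of small probability.

\begin{lemma}[Truncated integration by parts]\label{lem:cutoff}
Let $w$ be a log-concave $C^1$ probability density on $\R^n$, let $v\in\R^n$ and $K>0$. There is a measurable $\vartheta:\R^n\to[0,1]$ with
\[
\Big|\int\vartheta\,w\,\partial_vg\Big|\le K\int w\,|g|\quad\text{for all }g\in C_b^1(\R^n),\qquad
\int_{\{\vartheta\ne1\}}w\le\frac1K\int|\partial_vw|.
\]
If $w$ is the standard Gaussian density, then $\vartheta(u)=1$ whenever $3(|\ip vu|+|v|)\le K$.
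\end{lemma}
\begin{proof}
We may assume $v\neq0$. Put $w_\pm(u)=\int_0^\infty w(u\pm tv)\,\mathrm dt$. Define $\vartheta$ by $\vartheta w=\min\{w,Kw_+,Kw_-\}$, with $\vartheta=1$ where $w=0$.

We have $\partial_vw_\pm=\mp w$. If $w(u)>0$ and $\beta=\partial_v\log w(u)$, log-concavity gives $w(u+tv)\le w(u)e^{\beta t}$, so $|\beta|\min\{w_+,w_-\}\le w$ at $u$. Thus $|\partial_vw|\le Kw$ wherever $w$ attains the minimum. On every line parallel to $v$ we therefore have $|\partial_v(\vartheta w)|\le Kw$ almost everywhere. Integration by parts along these lines gives the first claim.

On a line $t\mapsto u+tv$, each of the two sets $\{Kw_\pm<\max_t w\}$ has mass at most $\max_t w/K$ under $w\,\mathrm dt$. Moreover $2\max_t w=\int|\partial_vw|\,\mathrm dt$. This gives the second claim.

In the Gaussian case, $w(u\pm tv)\ge w(u)/e$ for $0\le t\le(|\ip vu|+|v|)^{-1}$, which gives the last claim.
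\end{proof}

Let $\mathcal L_n$ be the set of smooth $F:\R^n\to\R$ with bounded derivatives of every positive order and $|\nabla F|_1\le1$. By mollification, every function that is $1$-Lipschitz for $|\cdot|_\infty$ is a uniform limit of such functions.

\begin{lemma}\label{lem:hessian}
There is an absolute constant $C$ such that for every $F\in\mathcal L_n$ there is $\Phi\in\mathcal L_n$ with
\[
|\Phi-F|\le3,\qquad|\nabla^2\Phi|_{4/3}\le C,\qquad\partial_i\partial_k\Phi(z)=0\ \text{ unless }|z_i|>1\text{ and }|z_k|>1 .
\]
\end{lemma}
\begin{proof}
Let $U_1,U_2,\dots$ be independent with density $w(u)=\prod_i\cos^2(\pi u_i/2)$ on $[-1,1]^n$. This density is log-concave and $C^1$ on $\R^n$. Its Fisher information matrix is $\pi^2\mathrm I$, so $\int|\partial_vw|\le\pi|v|$. Put $U=\sum_{l\ge1}2^{-l}U_l$. Then $|U|_\infty\le1$ and $U=(U_1+U')/2$, where $U'$ is a copy of $U$ independent of $U_1$. The number
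\[
A:=\sup_{F\in\mathcal L_n}|\E\nabla^2F(U)|_{4/3}
\]
is finite, by one integration by parts in $U_1$. We show that it is bounded independently of $n$.

Let $H$ be symmetric with $|H|_4=1$. By the Cauchy--Schwarz inequality, the squared entries of a principal submatrix of order $k$ sum to at most $k$. So one row of this submatrix has Euclidean norm at most $1$. Removing such rows one at a time, we can order the indices so that $\sum_{k\le i}H_{ik}^2\le1$ for all $i$. Let $T$ be the lower triangular matrix with symmetric part $H$. Its rows $v_i$ satisfy $|v_i|\le2$, and $|T|_4\le2$.

For $F\in\mathcal L_n$ put $G(u)=2\,\E F((u+U')/2)$. For each $u$ the function $2F((u+\cdot)/2)$ lies in $\mathcal L_n$. Hence $|\nabla G|_1\le1$ and $|\nabla^2G|_{4/3}\le A$ everywhere. Let $\vartheta_i$ be given by Lemma~\ref{lem:cutoff} for $v_i$ and $K$. With all functions on the right evaluated at $U_1$,
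\begin{align*}
\tfrac12\ip{H}{\E\nabla^2F(U)}&=\sum_i\E[\vartheta_i\,\partial_{v_i}\partial_iG]+\E\sum_{i,k}(1-\vartheta_i)T_{ik}\,\partial_i\partial_kG\\
&\le K+A\Big(\sum_{i,k}\prob\{\vartheta_i\ne1\}\,T_{ik}^4\Big)^{1/4}\le K+2A(2\pi/K)^{1/4}.
\end{align*}
Take $K=2\pi\cdot8^4$ and the supremum over $H$ and $F$. This gives $A\le2K+A/2$, so $A\le4K$.

Now $\bar F(z):=\E F(z+U)$ satisfies $|\bar F-F|\le1$ and $|\nabla^2\bar F|_{4/3}\le A$. Fix a smooth $\tau:\R\to\R$ which vanishes on $[-1,1]$, with $0\le\tau'\le1$ and $\tau'=1$ outside $[-2,2]$. Put $\Phi(z)=\bar F(\tau(z_1),\dots,\tau(z_n))$. Then $|\Phi-\bar F|\le2$ and
\[
\partial_i\partial_k\Phi=\tau'(z_i)\tau'(z_k)\,\partial_i\partial_k\bar F+\one_{\{i=k\}}\tau''(z_i)\,\partial_i\bar F ,
\]
which proves the lemma.
\end{proof}

\subsection{Compression, and sampling of rough fields}\label{sec:rough}
The next proposition will be applied both to the true and to the sampled field. Let $X=\ip{b(\cdot)}{\xi}$ be any centered Gaussian field with continuous paths, and put $\beta_l=\max_{z\in\G_l}|(b-I_{l-1}b)(z)|$. Fix $J\ge0$ and $m\ge2^{dJ}$, and let $P$ project orthogonally onto $\spn\{b(z):z\in\G_J\}$. Let $\xi_1,\dots,\xi_m$ be independent copies of $\xi$, which play the role of the samples. Put $\xi^*=m^{-1/2}\sum_k\gamma_k\xi_k$ with independent standard normal $\gamma_k$.

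\begin{proposition}\label{prop:tail}
Let $\varepsilon,\nu>0$, and assume $\beta_l\le\varepsilon2^{-2\nu(l-J)}$ for all $l>J$.
\begin{enumerate}
\item[(a)] The field $Y=\ip{b(\cdot)}{P\xi+P^\perp\xi^*}$ satisfies $\E\,\W(X,Y)\le C(d,r,\nu)\,\varepsilon$.
\item[(b)] Assume also $\beta_l\le\varepsilon2^{\sigma(J-l)}$ for $0\le l\le J$, where $\sigma\ge0$ and $\sigma+\nu<d/2$. Then $Y=\ip{b(\cdot)}{\xi^*}$ satisfies $\E\,\W(X,Y)\le C(d,r,\nu,\sigma)\,\varepsilon$.
\end{enumerate}
\end{proposition}
\begin{proof}
\emph{Step 1: Coordinates.} Fix $J'>J$. For an index $i=(l,z)$ with level $l\le J'$ and $z\in\G_l$, put
\[
f_i:=\varepsilon^{-1}2^{\nu|l-J|}(f-I_{l-1}f)(z).
\]
Since $I_{J'}f=\sum_{l\le J'}I_l(f-I_{l-1}f)$, we have $\|I_{J'}f\|\lesssim\varepsilon\max_i|f_i|$. It therefore suffices to bound the expected Wasserstein distance of the vectors $(X_i)$ and $(Y_i)$, with cost $|\cdot|_\infty$, by a constant independent of $J'$. The claim then follows as $J'\to\infty$ by Fatou's lemma.

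We work in the finite-dimensional span of the vectors $b_i$. Those of level at most $J$ span the range of $P$, and those of level $l>J$ satisfy $|b_i|\le2^{-\nu(l-J)}$. Let $\mathrm I+S$ be the sample covariance of the $\xi_k$. The covariance matrix of $(Y_i)$ minus that of $(X_i)$ is
\[
H^\perp_{ik}:=\ip{P^\perp b_i}{SP^\perp b_k}\ \text{ in case (a)},\qquad \ip{b_i}{Sb_k}\ \text{ in case (b)}.
\]
Call this matrix $H$. Given $S$, take $X_i=\ip{b_i}{\xi}$ independent of $(Y_i)$, and put $Z_i=\sqrt{1-t}\,X_i+\sqrt t\,Y_i$. By Kantorovich duality, Lemma~\ref{lem:hessian} and the Gaussian interpolation formula, the distance is at most
\begin{equation}\label{eq:slepian}
6+\frac12\int_0^1\sup_\Phi\big|\E[\ip{H}{\nabla^2\Phi(Z)}\mid S]\big|\,\mathrm dt ,
\end{equation}
where $\Phi$ runs over the functions produced by that lemma.

\emph{Step 2: Few coordinates are active.} Given $S$, the variable $Z_i$ is centered Gaussian with variance $|b_i|^2+tH_{ii}$. By \eqref{eq:MZ}, $p_i:=\prob\{|Z_i|>1\}\le C_q|b_i|^q$ for every $q\ge2$. With $q\nu/4>d$ we obtain
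\[
\sum_ip_i^{1/4}\lesssim2^{dJ}+\sum_{l>J}2^{dl}2^{-q\nu(l-J)/4}\lesssim m .
\]
For any random matrix $H'$, Lemma~\ref{lem:hessian} and H\"older's inequality now give
\begin{equation}\label{eq:active}
\E\sup_\Phi|\ip{H'}{\nabla^2\Phi(Z)}|\lesssim\Big(\sum_{i,k}\|H'_{ik}\|_{L^8(\Omega)}^4\,p_i^{1/4}p_k^{1/4}\Big)^{1/4}\lesssim\sqrt m\,\max_{i,k}\|H'_{ik}\|_{L^8(\Omega)}.
\end{equation}
No independence is needed here. Since $|P^\perp b_i|\le1$ for all $i$, \eqref{eq:MZ} shows that $H^\perp$ contributes $\mathcal O(1)$ to the expectation of \eqref{eq:slepian}. This proves (a).

\emph{Step 3: The coarse levels.} Let $E_l$ be the span of the $b_i$ of level at most $l$, with $E_{-1}=\{0\}$. Let $P_l$ and $P_{>l}$ project onto $E_l\ominus E_{l-1}$ and $E_l^\perp$. For $l\le J$ put
\[
v_i^{l}=P_lS(P_l+2P_{>l})b_i,\qquad H^{l}_{ik}=\ip{v_i^{l}}{b_k}.
\]
In case (b), $H$ is the symmetric part of $H^\perp+\sum_{l\le J}H^l$. So it remains to treat the matrices $H^l$.

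Put $\sigma_l=2^{(\sigma+\nu)(J-l)}$ and $K_l=2^{-(d/2-\sigma-\nu)(J-l)/2}$. For every $i$ we have $|(P_l+P_{>l})b_i|\le\sigma_l$, because this vector vanishes if $i$ has level below $l$. The rank of $P_l$ is at most $N_l$. Hence \eqref{eq:MZ} gives, with constants depending on $q$,
\[
\|H_{ik}^l\|_{L^q(\Omega)}\lesssim\sigma_l^2m^{-1/2},\qquad\big\||v_i^l|+|\ip{v_i^l}{\xi}|\big\|_{L^q(\Omega)}\lesssim\sigma_l(2^{dl}/m)^{1/2}\le K_l^2 .
\]
Given $S$, apply Lemma~\ref{lem:cutoff} to the density of $\xi$, with $v_i^l$ and $K_l$. Let $\vartheta_i=\vartheta_i(\xi)$ be the resulting cutoff. Markov's inequality gives $\prob\{\vartheta_i\ne1\}\le C_qK_l^q$.

The derivative of $\partial_i\Phi(Z)$ with respect to $\xi$ in the direction $v_i^l$ equals $\sqrt{1-t}\sum_kH^l_{ik}\partial_i\partial_k\Phi(Z)$. Therefore
\[
\Big|\E\Big[\sum_{i,k}\vartheta_iH_{ik}^l\,\partial_i\partial_k\Phi(Z)\Bigm|S\Big]\Big|\le\frac{K_l}{\sqrt{1-t}}\sum_i\E[|\partial_i\Phi(Z)|\mid S]\le\frac{K_l}{\sqrt{1-t}} .
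\]
To the remainder $H'_{ik}=(1-\vartheta_i)H_{ik}^l$ we apply \eqref{eq:active}. By H\"older's inequality it contributes at most $C_q\sigma_l^2K_l^{q/16}$, which is $\lesssim K_l$ for a sufficiently large fixed $q$. Since $\sum_{l\le J}K_l\lesssim1$ and $(1-t)^{-1/2}$ is integrable, (b) follows.
\end{proof}

\begin{corollary}\label{cor:rough}
Let Assumption~\ref{A1} hold. Then $\E\,\W(\kappa^{(M)},\kappa^{(L;M)})\lesssim L^{-s/d}$. If $s<d/2$, then also $\E\,\W(\kappa,\kappa^{(M)})\lesssim M^{-s/d}$.
\end{corollary}
\begin{proof}
For the first claim let $L<M$ and condition on the samples. Use part (a) with $b=k$, with $J$ and $m$ as in \eqref{eq:estimator}, and with $\nu=s/4$ and $\varepsilon=2^{-Js}+\sum_{l>J}2^{2\nu(l-J)}\beta_l$. The norm $|(k-I_{l-1}k)(z)|$ is $M^{-1/2}|a_{l-1}(z)|$ times a $\chi$ variable with $M$ degrees of freedom. Gaussian concentration and $J\le M$ give
\[
\E\beta_l\lesssim2^{-ls}(1+\sqrt{l/M})\lesssim2^{-ls}\sqrt{l-J},\qquad l>J .
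\]
Thus $\E\varepsilon\lesssim2^{-Js}\asymp L^{-s/d}$.

For the second claim use part (b) with $b=a$, $m=M$ and the largest $J$ with $N_J\le M$. Take $\sigma=s$, $\nu=\frac12\min\{s,d/2-s\}$ and $\varepsilon=C_\kappa2^{-(J-1)s}$.
\end{proof}

\subsection{A sequential coupling}\label{sec:sequential}
Let $J$ be the largest level with $n:=N_J\le M$, and write $\G=\G_J$. By \eqref{eq:interp}, it suffices to couple the values of $\kappa$ and $\kappa^{(M)}$ on $\G$, at the price of an error $\lesssim M^{-s/d}\sqrt{\log M}$. In this subsection and the next, $\|\cdot\|$ is the maximum over $\G$. We identify $\R^n$ with a subspace of $\ell^2$ that contains $a(x)$ for all $x\in\G$. The samples at $x\in\G$ are then the entries of $\Xi a(x)$, where $\Xi\in\R^{M\times n}$ is a standard Gaussian matrix.

We build an orthonormal basis $e_1,\dots,e_n$ of $\R^n$ in stages $j=0,\dots,J$. Let $u_1,u_2,\dots$ be the Gram--Schmidt orthonormalization of $\Xi e_1,\Xi e_2,\dots$. Let $\eta_1,\dots,\eta_n$ be independent standard normal variables, independent of $\Xi$. Stage $j$ consists of the indices $n_{j-1}<i\le n_j$, where
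\[
n_{-1}=0,\qquad n_j=\min\{n,C_*2^{dj}\},\qquad C_*=2(C_0+(r+1)^d).
\]
The integer $C_0=C_0(d,r)$ is fixed in Section~\ref{sec:critical}. Let $\F_j$ be generated by $\eta_i$, $e_i$, $\Xi e_i$ and $\Xi^Tu_i$ for $i\le n_j$.

At the start of stage $j$ we may select an $\F_{j-1}$-measurable set $\mathcal S_j\subset\G$ of at most $C_02^{dj}$ additional points. We then choose the $e_i$ of this stage, by a fixed measurable rule, so that
\[
E_j:=\spn\{e_i:i\le n_j\}\quad\text{contains }a(z)\text{ for all }z\in\G_j\cup\mathcal S_j .
\]
The value of $C_*$ leaves enough room for this. We put $E_{-1}=\{0\}$ and define
\[
X(x)=\sum_{i\le n}\eta_i\ip{e_i}{a(x)},\qquad Y(x)=M^{-1/2}\sum_{i\le n}\eta_i\ip{u_i}{\Xi a(x)},\qquad x\in\G .
\]
Since $u_i$ is orthogonal to $\Xi e_l$ for $l<i$, we can write $\Xi^Tu_i=\chi_ie_i+g_i$ with $g_i\perp e_1,\dots,e_i$. The following lemma is an adaptive form of Bartlett's decomposition \cite{Bartlett}.

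\begin{lemma}\label{lem:bartlett}
Given $\Xi$, the vectors $X$ and $Y$ have the laws of $\kappa$ and $\kappa^{(M)}$ on $\G$. Given $\F_{j-1}$, the variables $\eta_i,\chi_i,g_i$ of stage $j$ are independent. Here $\eta_i$ is standard normal, $\chi_i$ has the $\chi$ law with $M-i+1$ degrees of freedom, and $g_i$ is standard Gaussian in $\{e_1,\dots,e_i\}^\perp$.
\end{lemma}
\begin{proof}
Fix $\Xi$. Then $e_i$ and $u_i$ are functions of $\eta_1,\dots,\eta_{i-1}$. If $c_i$ are predictable and $\sum_ic_i^2$ is a constant, then $\sum_ic_i\eta_i$ is centered normal with this variance, because $\exp\sum_{l\le i}(\mathrm{i}tc_l\eta_l+t^2c_l^2/2)$ is a bounded martingale. The first claim thus follows from $\sum_i\ip{e_i}{v}^2=|v|^2$ and $\sum_i\ip{u_i}{\Xi v}^2=|\Xi v|^2$.

For the second claim we show by induction that, given all variables with index below $i$, the block of $\Xi$ which maps $\{e_l:l<i\}^\perp$ to $\{u_l:l<i\}^\perp$ is standard Gaussian. The rest of $\Xi$ and the vector $e_i$ are then known. The image of $e_i$ under this block is $\chi_iu_i$, and it is independent of the restriction of the block to $e_i^\perp$. The row of this restriction in the direction $u_i$ is $g_i$. The remaining rows are independent of it and form the next block.
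\end{proof}

We split the error as
\begin{equation}\label{eq:split}
\sqrt M\,(Y-X)=\sum_{j=0}^J(T_j+U_j),\quad T_j=\sum_{i}\eta_i(\chi_i-\sqrt M)\ip{e_i}{a(\cdot)},\quad U_j=\sum_{i}\eta_i\ip{g_i}{a(\cdot)},
\end{equation}
where $i$ runs through stage $j$. These $e_i$ and $g_i$ are orthogonal to $E_{j-1}$, which contains $I_{j-1}a(x)$. So $a$ may be replaced by $a_{j-1}$ in both sums.

Let $\omega_j^2$ be the sum of $\eta_i^2$ over stage $j$. Its mean and variance are $\lesssim2^{dj}$. Given $\F_{j-1}$ and the $\eta_i$ of the stage,
\begin{equation}\label{eq:cond}
U_j=\ip{\zeta_j}{a(\cdot)},\quad\text{where $\zeta_j$ is centered Gaussian in $E_{j-1}^\perp$ with covariance}\le\omega_j^2\,\mathrm I .
\end{equation}
Gaussian concentration gives $\E\max_i|\chi_i-\sqrt M|\lesssim\sqrt{j+1}+2^{dj}M^{-1/2}$ within stage $j$. Applying \eqref{eq:chain} conditionally, we obtain
\begin{equation}\label{eq:TU}
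\E\|T_j\|\lesssim2^{-js}(j+1)+2^{j(d-s)}\sqrt{(j+1)/M},\qquad\E\|U_j\|\lesssim2^{j(d/2-s)}\sqrt{j+1}.
\end{equation}

\begin{proposition}\label{prop:linear}
Let Assumption~\ref{A1} hold. Then $\E\,\WG(\kappa,\kappa^{(M)})\lesssim\rho(M)$ if $s>d/2$, and $\E\,\WG(\kappa,\kappa^{(M)})\lesssim\rho(M)\sqrt{\log M}$ if $s\le d/2$.
\end{proposition}
\begin{proof}
Take $\mathcal S_j=\emptyset$. Then the $e_i$ are deterministic, and given $\Xi$ the pair $(X,Y)$ is Gaussian. If $s\ne d/2$, sum \eqref{eq:TU} over $j$ and use $2^{dJ}\asymp M$. If $s=d/2$, then $\sum_j\E\|T_j\|\lesssim\sqrt{\log M}$. Moreover, given all $\eta_i$, the variable $\sum_jU_j(x)$ is centered Gaussian with variance $\lesssim\sum_j2^{-dj}\omega_j^2$. Hence $\E\|\sum_jU_j\|\lesssim\sqrt{(J+1)\log M}\lesssim\log M$.
\end{proof}

\subsection{Adaptive refinement in the critical case}\label{sec:critical}
If $s=d/2$, the sum $\sum_jU_j(x)$ is, at each point, a random walk with about $\log M$ steps of bounded variance. We keep all these walks within $\mathcal O(\sqrt{\log M})$ by placing the additional points where a walk approaches this level.

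\begin{proposition}\label{prop:critical}
Let Assumption~\ref{A1} hold with $s=d/2$. Then $\E\,\W(\kappa,\kappa^{(M)})\lesssim\sqrt{\log M/M}$.
\end{proposition}
\begin{proof}
By \eqref{eq:interp}, \eqref{eq:split} and \eqref{eq:TU}, it suffices to choose the sets $\mathcal S_j$ so that $\E\|\sum_jU_j\|\lesssim\sqrt{\log M}$. Put
\[
B=K\sqrt{\log M},\qquad p=4d+1,\qquad\Theta(v)=(1-v/B)^{-p}+(1+v/B)^{-p}\quad(|v|<B).
\]
The constants $C_0$, $C_1$ and $K$ are fixed below, in this order.

\emph{Step 1: Runs.} We divide the stages into consecutive runs, the first of which starts at stage $0$. For a run that starts at $j_0$, put $V_j=U_{j_0}+\dots+U_j$ for $j\ge j_0$ and $V_j=0$ for $j<j_0$. Put $\delta_j=1-|V_j|/B$. Stage $j$ of the run is \emph{good} if
\begin{enumerate}
\item[(G1)] $\omega_j^2\le C_12^{dj}$;
\item[(G2)] $|U_j(x)|\le\frac B4\delta_{j-2}(x)$ and $|U_j(x)-U_j(y)|\le\frac B6(2^j|x-y|_\infty)^{1/4}$ for all $x,y\in\G$;
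\item[(G3)] $\Psi_j:=n^{-1}\sum_{x\in\G}\Theta(V_j(x))\le32$.
\end{enumerate}
The run ends with its first stage that is not good, and a new run starts at the next stage. If the earlier stages of the run are good and stage $j$ satisfies (G2), then induction gives
\begin{equation}\label{eq:halving}
\delta_{j-2}\le2\delta_{j-1},\qquad|U_j|\le\tfrac B2\delta_{j-1},\qquad\delta_j\ge\tfrac12\delta_{j-1}>0 .
\end{equation}
In particular $\Psi_j$ is then well defined.

\emph{Step 2: The additional points.} At the start of stage $j$, all earlier stages of the current run are good. For $x\in\G$ let $m=m(x)\ge0$ be the integer with $2^{-m}\le\delta_{j-1}(x)<2^{1-m}$. If $j+4m\le J$, we put into $\mathcal S_j$ the $(r+1)^d$ nodes of a cell of level $j+4m$ that contains $x$. Otherwise we put $x$ itself into $\mathcal S_j$.

We count these points for each $m$. Since $\Psi_{j-1}\le32$, at most $32\cdot3^p2^{-mp}n$ points of $\G$ satisfy $\delta_{j-1}\le3\cdot2^{-m}$. Every $y\in\G$ in the cell chosen for $x$ is such a point, because (G2) gives
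\[
|V_{j-1}(x)-V_{j-1}(y)|\le\frac B6\sum_{l<j}2^{(l-j-4m)/4}\le B2^{-m}.
\]
A cell of level $j+4m$ contains at least $2^{-d}2^{-d(j+4m)}n$ points of $\G$, and a point lies in at most $2^d$ cells. So at most $C2^{d(j+4m)-mp}=C2^{dj-m}$ cells are chosen, where $C=C(d,r)$. If $j+4m>J$, then $n\le(r+1)^d2^{d(j+4m)}$, and the same bound holds for the number of single points. Summing over $m$ gives $\#\mathcal S_j\le C_02^{dj}$ with $C_0=C_0(d,r)$. This fixes $C_0$.

By construction, $\dist(a(x),E_j)$ is zero or at most $|a_{j+4m}(x)|\lesssim2^{-js}\delta_{j-1}(x)$. Consequently, for every stage $j$ of a run,
\begin{equation}\label{eq:slow}
\dist(a(x),E_{j-1})\lesssim2^{-dj/2}\,\delta_{j-2}(x),\qquad x\in\G .
\end{equation}
For the first stage of a run this holds because $\delta_{j-2}=1$.

\emph{Step 3: A run contains a stage that is not good with probability at most $\frac12$.} All probabilities in this step are conditional on the history before the run.

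By Chebyshev's inequality, (G1) fails at some stage with probability at most $\sum_j2C_*2^{-dj}(C_1-C_*)^{-2}$. We fix $C_1>C_*$ so that this is at most $\frac18$.

Next, condition as in \eqref{eq:cond} and assume (G1). By \eqref{eq:slow} and \eqref{eq:hoelder}, the standard deviations of $U_j(x)$ and $U_j(x)-U_j(y)$ are $\lesssim\delta_{j-2}(x)$ and $\lesssim(2^j|x-y|_\infty)^{1/4}$. So the probability that some stage of the run satisfies (G1) and violates (G2) is at most $4(J+1)n^2e^{-cB^2}$. This is at most $\frac18$ if $K$ is large.

Finally, let $\widetilde\Psi_j=\Psi_j$ if stage $j$ belongs to the run and satisfies (G1) and (G2), and let $\widetilde\Psi_j=0$ otherwise. Put $\widetilde\Psi_{j_0-1}=2$. For $\delta=1-|v|/B$ and $|u|\le B\delta/2$, Taylor's formula gives
\[
\tfrac12\big(\Theta(v+u)+\Theta(v-u)\big)\le\Theta(v)\big(1+Cu^2/(B\delta)^2\big).
\]
The conditional law of $(\omega_j,U_j)$ and the conditions (G1), (G2) are invariant under $U_j\mapsto-U_j$. Moreover $\E[U_j(x)^2\mid\F_{j-1}]\lesssim\delta_{j-1}(x)^2$ by \eqref{eq:cond}, \eqref{eq:slow} and \eqref{eq:halving}. Hence
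\[
\E[\widetilde\Psi_j\mid\F_{j-1}]\le(1+CB^{-2})\,\widetilde\Psi_{j-1},
\]
with $C$ independent of $K$. Since $J+1\lesssim\log M$, we have $(1+CB^{-2})^{J+1}\le2$ if $K$ is large. The maximal inequality for nonnegative supermartingales gives $\prob\{\max_j\widetilde\Psi_j>32\}\le4/32$. The three probabilities sum to less than $\frac12$.

\emph{Step 4: Conclusion.} By Step 3, the number $R$ of runs satisfies $\prob\{R>k\}\le2^{-k}$. The good stages of one run sum to at most $B$ in absolute value, so
\[
\Big\|\sum_jU_j\Big\|\le R\,\big(B+\max_j\|U_j\|\big).
\]
By \eqref{eq:cond}, $U_j(x)$ is the product of $2^{-dj/2}\omega_j$ and a conditionally Gaussian variable of bounded variance. The maximum of the latter variables over all $j$ and $x$ has $L^4(\Omega)$ norm $\lesssim\sqrt{\log M}$. The variables $2^{-dj}\omega_j^2$ have bounded means and summable variances, so $\max_j2^{-dj/2}\omega_j$ is bounded in $L^4(\Omega)$. H\"older's inequality now gives $\E\|\sum_jU_j\|\lesssim\sqrt{\log M}$.
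\end{proof}

\subsection{Lower bounds for the sampling error}

\begin{proposition}\label{prop:lower}
Let Assumptions~\ref{A1} and~\ref{A2} hold. Then $\E\,\W(\kappa,\kappa^{(M)})\gtrsim\rho(M)$. If $s\le d/2$, then $\E\,\WG(\kappa,\kappa^{(M)})\gtrsim\rho(M)\sqrt{\log M}$.
\end{proposition}
\begin{proof}
For $s<d/2$ both claims follow from Proposition~\ref{prop:rank} with $n=M$. For every $s$, the $1$-Lipschitz functional $|(f,\phi_1)_\dom|$ gives $\W(\kappa,\kappa^{(M)})\ge\sqrt{2\lambda_1/\pi}\,|1-\chi/\sqrt M|$, where $\chi$ has $M$ degrees of freedom. The expectation of this is $\gtrsim M^{-1/2}$. It remains to treat $s=d/2$ and large $M$. In this case $\lambda_\ell\gtrsim\ell^{-2}$.

\emph{Step 1: A quadratic functional.} Let $\mathrm I+S$ be the sample covariance of $\psi=(\psi_\ell)_{\ell\le2M^{1/4}}$, and let $\Lambda$ be the diagonal matrix of the corresponding $\lambda_\ell$. For $j\in\mathcal J:=\{j:M^{1/8}\le2^j\le M^{1/4}\}$, let $S_j$ be the diagonal block of $S$ with indices $2^j<\ell\le2^{j+1}$. By \eqref{eq:DS}, the event
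\[
\mathcal A=\big\{\|S\|_{2\to2}\le1\text{ and }\|S_j\|_{2\to2}\le8\sqrt{2^j/M}\text{ for all }j\in\mathcal J\big\}
\]
has probability tending to one. The variable $\tau=\sum_{j\in\mathcal J}M4^{-j}|S_j|_2^2$ satisfies $\E\tau\ge\#\mathcal J$, and $\E\tau^2\lesssim(\#\mathcal J)^2$ by \eqref{eq:MZ}. Hence, for large $M$,
\begin{equation}\label{eq:tau}
\E[\tau\one_{\mathcal A}]\gtrsim\log M,\qquad\text{and}\qquad\tau\lesssim\log M\ \text{ on }\mathcal A .
\end{equation}

Fix samples in $\mathcal A$. Let $Q$ have the diagonal blocks $\sqrt M4^{-j}S_j$, $j\in\mathcal J$, and zeros elsewhere. The $j$-th block of $\Lambda^{-1/2}Q$ has order $2^j$ and spectral norm $\lesssim2^{-j/2}$. Put $Z_f=\sum_\ell(\Lambda^{-1/2}Q\psi(f))_\ell\,\phi_\ell$. The form $(g,Z_f)_\dom=\ip{\psi(g)}{Q\psi(f)}$ is symmetric. So every coupling $(X,Y)$ of $\kappa$ and $\kappa^{(M)}$ satisfies, with $V=Y-X$,
\begin{equation}\label{eq:identity}
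\E(V,Z_X+Z_Y)_\dom=\E(Y,Z_Y)_\dom-\E(X,Z_X)_\dom=\tr(QS)=\tau/\sqrt M .
\end{equation}

\emph{Step 2: Arbitrary couplings.} We have $|\Lambda^{-1/2}Q|_2\lesssim\sqrt{\log M}$ and $\|\Lambda^{-1/2}Q\|_{2\to2}\lesssim M^{-1/16}$. The covariances of $\psi(X)$ and $\psi(Y)$ are at most $2\mathrm I$. By Gaussian concentration, for a suitable $C$ the positive part of $\|Z_X\|_{L^2(\dom)}+\|Z_Y\|_{L^2(\dom)}-C\sqrt{\log M}$ has $L^2(\Omega)$ norm $\lesssim M^{-1}$. Thus \eqref{eq:identity} gives
\[
\tau/\sqrt M\lesssim\sqrt{\log M}\;\E\|V\|_{L^2(\dom)}+M^{-1}\big(\E\|X\|_{L^2(\dom)}^2+\E\|Y\|_{L^2(\dom)}^2\big)^{1/2}.
\]
The last term does not depend on the coupling, and its average over the samples is $\lesssim M^{-1}$. Now \eqref{eq:tau} gives $\E\,\W(\kappa,\kappa^{(M)})\gtrsim\sqrt{\log M/M}$.

\emph{Step 3: Gaussian couplings.} The covariance kernel of $Z_X$ is $\sum_{j\in\mathcal J}R_j$, where $R_j$ comes from the $j$-th block. The block bound and Lemma~\ref{lem:spectral} give $|R_j|\le C$ and $\int R_j^2\lesssim2^{-j}$. Let $j^*(x,y)$ be the largest $j\in\mathcal J$ with $|R_j(x,y)|>2^{-j/4}$, or $0$ if there is none. Then $\sum_jR_j\lesssim j^*+1$, and the set $\{j^*=j\}$ has measure $\lesssim2^{-j/2}$. So $\int\exp(\beta^2\sum_jR_j)\lesssim1$ for a small constant $\beta>0$.

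If the coupling is Gaussian, Lemma~\ref{lem:chaos} with $Z=\beta Z_X$ gives $\E(V,Z_X)_\dom\lesssim\E\|V\|$. Furthermore $Z_X+Z_Y=2Z_X+Z_V$, and
\[
|(V,Z_V)_\dom|\le\|\Lambda^{-1/2}Q\Lambda^{-1/2}\|_{2\to2}\|V\|^2\lesssim M^{1/8}\|V\|^2 .
\]
By \eqref{eq:identity} and the equivalence of moments, $\tau/\sqrt M\lesssim\E\|V\|+M^{1/8}(\E\|V\|)^2$. If $\E\|V\|\le M^{-1/8}$, this yields $\E\|V\|\gtrsim\tau/\sqrt M$. Otherwise the same bound follows from $\tau\lesssim\log M$. Averaging with \eqref{eq:tau} completes the proof.
\end{proof}

\section{Error analysis for the reconstructed field}\label{sec:error}
We now combine the three sources of error.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{A1} hold, let $L,M\ge2N_0$, and let $h=2^{-j}$ with $j\ge0$. Then the field \eqref{eq:estimator} satisfies
\[
\E\,\W(\kappa,\kappa^{(L;h;M)})\lesssim L^{-s/d}+h^s\sqrt{\log(2/h)}+\rho(M),\qquad\text{and}\qquad\E\,\W(\kappa,\kappa^{(M)})\lesssim\rho(M),
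\]
with $\rho$ from \eqref{eq:rho}. If Assumption~\ref{A2} holds as well, then both estimates also hold with $\gtrsim$.
\end{theorem}
\begin{proof}
The upper bound for $\kappa^{(M)}$ is Corollary~\ref{cor:rough} if $s<d/2$, Proposition~\ref{prop:critical} if $s=d/2$, and Proposition~\ref{prop:linear} if $s>d/2$. The lower bound is Proposition~\ref{prop:lower}. Next,
\[
\W(\kappa,\kappa^{(L;h;M)})\lesssim\W(\kappa,I_j\kappa)+\W(\kappa,\kappa^{(M)})+\W(\kappa^{(M)},\kappa^{(L;M)}),
\]
so the first upper bound follows from \eqref{eq:interp} and Corollary~\ref{cor:rough}.

For its converse, let $\Delta=\E\,\W(\kappa,\kappa^{(L;h;M)})$. Proposition~\ref{prop:rank}(a) gives $\Delta\gtrsim L^{-s/d}$, and part (c) with $T=I_j$ gives $\Delta\gtrsim h^s\sqrt{\log(2/h)}$. Finally we pass from $\kappa$ to $\kappa^{(M)}$ through $\kappa^{(L;h;M)}$ and $I_j\kappa^{(M)}$. With Corollary~\ref{cor:rough} and \eqref{eq:interp} this gives
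\[
\rho(M)\lesssim\E\,\W(\kappa,\kappa^{(M)})\lesssim\Delta+L^{-s/d}+h^s\sqrt{\log(2/h)}\lesssim\Delta.\qedhere
\]
\end{proof}

The second theorem determines what is lost by insisting on Gaussian couplings.

\begin{theorem}\label{thm:gauss}
Let Assumptions~\ref{A1} and~\ref{A2} hold, and let $L,M\ge2N_0$.
\begin{enumerate}
\item[(a)] Let $Y$ range over all fields $\sum_{\ell\le L}\eta_\ell f_\ell$ with deterministic $f_\ell\in C(\dom)$ and independent standard normal $\eta_\ell$. Then
\[
\inf_Y\W(\kappa,Y)\asymp L^{-s/d},\qquad\inf_Y\WG(\kappa,Y)\asymp L^{-s/d}\sqrt{\log L}.
\]
\item[(b)] We have $\E\,\WG(\kappa,\kappa^{(M)})\asymp\rho(M)\sqrt{\log M}$ if $s\le d/2$, and $\E\,\WG(\kappa,\kappa^{(M)})\asymp\rho(M)$ if $s>d/2$.
\end{enumerate}
\end{theorem}
\begin{proof}
The lower bounds in (a) are contained in Proposition~\ref{prop:rank}. For the first upper bound, take $M$ large and $h$ small in Theorem~\ref{thm:main}, and fix samples and a matrix $\Gamma$ for which the error does not exceed its mean. For the second, take $Y=I_j\kappa$ with the largest $j$ such that $N_j\le L$, and use \eqref{eq:interp}. Part (b) combines Propositions~\ref{prop:linear} and~\ref{prop:lower}.
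\end{proof}

\section{Discussion}\label{sec:discussion}
Let Assumptions~\ref{A1} and~\ref{A2} hold, and fix a small accuracy $\varepsilon$. By Theorem~\ref{thm:main}, the following conditions are necessary and sufficient, up to constant factors, for $\E\,\W(\kappa,\kappa^{(L;h;M)})\le\varepsilon$:
\[
L\gtrsim\varepsilon^{-d/s},\qquad h\lesssim\Big(\frac{\varepsilon}{\sqrt{\log(1/\varepsilon)}}\Big)^{1/s},\qquad M\gtrsim\begin{cases}\varepsilon^{-d/s},&s<d/2,\\ \varepsilon^{-2}\log(1/\varepsilon),&s=d/2,\\ \varepsilon^{-2},&s>d/2.\end{cases}
\]
For Brownian motion the smallest choices are $L\asymp\varepsilon^{-2}$ and $M\asymp h^{-1}\asymp\varepsilon^{-2}\log(1/\varepsilon)$. For every $s$, the mesh needs more nodes than the expansion needs terms, by a factor of order $(\log(1/\varepsilon))^{d/(2s)}$.

We next compare with the truncation $\kappa^L=\sum_{\ell\le L}\sqrt{\lambda_\ell}\phi_\ell\psi_\ell$ of the exact expansion, which is optimal in mean square. By the periodic Mat\'ern field we mean the field with kernel $\sum_{k\in\mathbb Z^d}(1+|k|^2)^{-s-d/2}\cos(2\pi k\cdot(x-y))$. It satisfies both assumptions for $r+1>s$.

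\begin{corollary}\label{cor:KL}
For Brownian motion on $[0,1]$ and for the periodic Mat\'ern fields,
\[
\W(\kappa,\kappa^L)\gtrsim L^{-s/d}\sqrt{\log L}.
\]
In particular, for the periodic Mat\'ern field with $s<d/2$,
\[
\E\,\W(\kappa,\kappa^{(M)})\lesssim(\log M)^{-1/2}\,\W(\kappa,\kappa^{L})\qquad\text{for }L=M .
\]
\end{corollary}
\begin{proof}
In the periodic case, $\phi_1,\dots,\phi_L$ are trigonometric polynomials of degree $\lesssim L^{1/d}$. They are reproduced by a tensor product de la Vall\'ee Poussin operator of rank $\lesssim L$ and norm at most $3^d$. For Brownian motion, $\phi_\ell(x)=\sqrt2\sin((2\ell-1)\pi x/2)$, and we use the same operator after extending functions oddly about $0$ and evenly about $1$ to period $4$. Now apply Proposition~\ref{prop:rank}(c). The second claim follows from Corollary~\ref{cor:rough}.
\end{proof}

Thus, for a rough periodic Mat\'ern field and large $M$, the $M$ terms computed from $M$ samples describe the law of the field more accurately in the maximum norm than the first $M$ exact terms.

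\section{Concluding remarks}\label{sec:conclusion}
Under Assumptions~\ref{A1} and~\ref{A2} we have determined the order of the uniform simulation error of \eqref{eq:estimator} in all three discretization parameters. We have also found the exact loss of Gaussian couplings in the best $L$-term error and in the sampling error. The non-Gaussian couplings appear only in the analysis. The simulated field itself is a linear expansion in independent normal variables.

The lower bounds in $L$ and $h$ hold for every field of the given rank or on the given mesh. The lower bound $\rho(M)$ is proved only for the fields $\kappa^{(M)}$ and $\kappa^{(L;h;M)}$, and we have not analyzed tapered or spectrally truncated sample covariances. The Brownian sheet in dimension $d\ge2$, which is considered in \cite{GLR}, satisfies Assumption~\ref{A1} with $s=\frac12$ but not Assumption~\ref{A2}. Its exact orders are not determined here.

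\begin{thebibliography}{99}
\bibitem{Bartlett} M.~S. Bartlett, \emph{On the theory of statistical regression}, Proc. Roy. Soc. Edinburgh, 53 (1933), pp.~260--283.
\bibitem{CMU} M.~D. Cattaneo, R.~P. Masini, and W.~G. Underwood, \emph{Yurinskii's coupling for martingales}, arXiv:2210.00362.
\bibitem{CCK} V.~Chernozhukov, D.~Chetverikov, and K.~Kato, \emph{Empirical and multiplier bootstraps for suprema of empirical processes of increasing complexity, and related Gaussian couplings}, arXiv:1502.00352.
\bibitem{DavidsonSzarek} K.~R. Davidson and S.~J. Szarek, \emph{Local operator theory, random matrices and Banach spaces}, in Handbook of the Geometry of Banach Spaces, Vol.~I, North-Holland, 2001, pp.~317--366.
\bibitem{dLKK} K.~de Leeuw, J.-P. Kahane, and Y.~Katznelson, \emph{Sur les coefficients de Fourier des fonctions continues}, C. R. Acad. Sci. Paris S\'er. A, 285 (1977), pp.~1001--1003.
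\bibitem{Gelbrich} M.~Gelbrich, \emph{On a formula for the $L^2$ Wasserstein metric between measures on Euclidean and Hilbert spaces}, Math. Nachr., 147 (1990), pp.~185--203.
\bibitem{Giessing} A.~Giessing, \emph{Gaussian and bootstrap approximations for suprema of empirical processes}, arXiv:2309.01307.
\bibitem{GLR} M.~Griebel, G.~Li, and C.~Rieger, \emph{On the numerical approximation of the Karhunen-Lo\`eve expansion for random fields with random discrete data}, arXiv:2412.00027.
\bibitem{Kahane} J.-P. Kahane, \emph{Sur le chaos multiplicatif}, Ann. Sci. Math. Qu\'ebec, 9 (1985), pp.~105--150.
\bibitem{KoltchinskiiLounici} V.~Koltchinskii and K.~Lounici, \emph{Concentration inequalities and moment bounds for sample covariance operators}, Bernoulli, 23 (2017), pp.~110--133.
\bibitem{KuehnLinde} T.~K\"uhn and W.~Linde, \emph{Optimal series representation of fractional Brownian sheets}, Bernoulli, 8 (2002), pp.~669--696.
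\bibitem{LedouxTalagrand} M.~Ledoux and M.~Talagrand, \emph{Probability in Banach Spaces}, Springer, 1991.
\bibitem{Littlewood} J.~E. Littlewood, \emph{On bounded bilinear forms in an infinite number of variables}, Quart. J. Math., 1 (1930), pp.~164--174.
\bibitem{LovettMeka} S.~Lovett and R.~Meka, \emph{Constructive discrepancy minimization by walking on the edges}, SIAM J. Comput., 44 (2015), pp.~1573--1582.
\bibitem{Maiorov} V.~E. Maiorov, \emph{Average $n$-widths of the Wiener space in the $L_\infty$-norm}, J. Complexity, 9 (1993), pp.~222--230.
\bibitem{MaiorovWasilkowski} V.~E. Maiorov and G.~W. Wasilkowski, \emph{Probabilistic and average linear widths in $L_\infty$-norm with respect to $r$-fold Wiener measure}, J. Approx. Theory, 84 (1996), pp.~31--40.
\bibitem{Minh} H.~Q. Minh, \emph{Finite sample approximations of exact and entropic Wasserstein distances between covariance operators and Gaussian processes}, arXiv:2104.12368.
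\bibitem{Rosenblatt} M.~Rosenblatt, \emph{Remarks on a multivariate transformation}, Ann. Math. Statist., 23 (1952), pp.~470--472.
\bibitem{Spencer} J.~Spencer, \emph{Six standard deviations suffice}, Trans. Amer. Math. Soc., 289 (1985), pp.~679--706.
\bibitem{Widom} H.~Widom, \emph{Asymptotic behavior of the eigenvalues of certain integral equations}, Trans. Amer. Math. Soc., 109 (1963), pp.~278--295.
\end{thebibliography}

\end{document}
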